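\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Optimal Uniform Stability of Deterministic\\ Sparse Learning under Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Yuan and Li proposed to analyze sparse learning in misspecified models through uniform stability, and identified the instability of the selected support as the obstacle. We determine how stable a sparse algorithm can be in this setting. Consider deterministic algorithms that output $k$-sparse vectors in $\R^p$ from $n$ samples and compete with the best $s$-sparse predictor $\bar w$. Let the partial derivatives of the loss be bounded by $G$, let the population risk $F$ be $\mu$-strongly convex and well conditioned, and let $\|\nabla F(\bar w)\|_\infty\le b$. For $Cs\le k\le\sqrt p$, and $n$ above a polynomial in $k$, $\log p$ and $G/b$, the optimal uniform stability is, up to absolute constants,
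\[
\gamma^*=\frac{Gbs}{\mu}\sqrt{\frac{\log p}{kn}}.
\]
We prove that: 1) every algorithm with stability below $c\gamma^*$ has worst-case excess risk at least $sb^2/(4\mu)$, however large $n$ is; 2) a polynomial-time algorithm with stability $C\gamma^*$ has excess risk $\tilde{\mathcal O}(G^2s/(\mu n))$, with no condition on signal strength or thresholding margins; and 3) an algorithm whose failure probability is smaller than $(kn)^{-Ck}$ cannot have vanishing stability at all. The $n^{-1/2}$ barrier already holds for logistic regression with independent features. The lower bounds combine an entropy inequality with the Borsuk--Ulam theorem.
\end{abstract}

\section{Introduction}

Let $\ell(w;\xi)$ be a convex loss in $w\in\R^p$, and let $S=(\xi_1,\dots,\xi_n)$ be drawn independently from an unknown distribution $D$ on $\mathcal X$. Write $F(w)=\E_{\xi\sim D}\,\ell(w;\xi)$ and $F_S(w)=\frac1n\sum_i\ell(w;\xi_i)$. The task is to find a vector $w$ with at most $k$ nonzero entries that predicts nearly as well as
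\[
\bar w\in\argmin_{\|w\|_0\le s}F(w),\qquad s\le k.
\]
The difference $F(w)-F(\bar w)$ is the \emph{$s$-sparse excess risk}. We do not assume that a sparse model generates the data. The degree of misspecification is measured by
\[
\bar b:=\|\nabla F(\bar w)\|_\infty,
\]
which vanishes exactly when $\bar w$ is an unconstrained minimizer of $F$.

\subsection{Problem and motivation}

Yuan and Li~\cite{YL} studied this task for Iterative Hard Thresholding (IHT). They noted that parameter estimation bounds give only an excess risk of order $k\bar b^2+k/n$, whose first term does not decay with $n$. To remove that term they turned to uniform stability, the standard route to risk bounds for strongly convex learning~\cite{BE,BKZ}. Since the support chosen by IHT can jump when one data point changes, they applied stability on fixed supports. They then used a union bound over supports, or a margin condition along the population trajectory of IHT. Their fast rate for misspecified models requires a strong signal.

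It is natural to ask whether the difficulty belongs to IHT or to the task. Dense regularized estimators have stability of order $1/n$, and a better sparse algorithm might have it too.

\begin{center}
\fbox{\parbox{0.94\linewidth}{\emph{What is the best uniform stability of a $k$-sparse algorithm that competes with the best $s$-sparse predictor in a misspecified model?}}}
\end{center}

Earlier results point in opposite directions. Xu, Caramanis and Mannor~\cite{XCM} showed that algorithms which discard duplicated features, including the Lasso, have stability bounded away from zero. Chakraborty, Luo and Barber~\cite{CLB} showed that an exactly sparse mean can be estimated accurately with sensitivity of order $1/n$. The first result restricts the algorithm and the second restricts the distribution, so neither answers the question.

\subsection{Overview of our work and main results}

We answer it for deterministic algorithms, the class for which uniform stability is defined in~\cite{BE,YL}. There is a threshold at
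\begin{equation}\label{eq:gammastar}
\gamma^*:=\frac{Gbs}{\mu}\sqrt{\frac{\log p}{kn}},
\end{equation}
where $G$ bounds the partial derivatives of the loss, $\mu$ is the curvature of $F$, and $b$ bounds $\bar b$. When $k\asymp s$ and $G,\mu,b$ are of order one, $\gamma^*\asymp\sqrt{k\log(p)/n}$.

Theorem~\ref{thm:lower} shows that below this threshold the excess risk is at least of order $sb^2/\mu$. Thus the misspecification term that Yuan and Li set out to remove is unavoidable for every deterministic sparse algorithm of stability $o(n^{-1/2})$. The reason is topological. The expected output of a stable sparse algorithm is nearly sparse and depends continuously on $D$. Such a map cannot point in a useful direction for every distribution in a high-dimensional sphere of distributions. Theorem~\ref{thm:confidence} applies the same idea to individual samples, and shows that exponential tail bounds for the excess risk are incompatible with any vanishing stability.

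Theorem~\ref{thm:upper} attains the threshold up to an absolute constant. It starts from a stable pilot estimator and takes one sparse gradient step. Near-ties among the coordinates of the gradient are broken using the fluctuations of a held-out part of the sample. The excess risk is of order
\[
\varepsilon_n:=\gamma_0\log n,\qquad\text{where}\qquad \gamma_0:=\frac{G^2s\log(p)\log(n)}{\mu n}.
\]
Table~\ref{tab} summarizes the results. The barrier needs sparsity, determinism and misspecification together: without any one of them, stability $1/n$ is attainable up to logarithms.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Result & Algorithm & Stability & Sparse excess risk\\ \hline
Theorem~\ref{thm:lower} & any deterministic, sparse & $\le c\gamma^*$ & $\ge sb^2/(4\mu)$\\ \hline
Theorem~\ref{thm:upper} & deterministic, sparse & $\mathcal O(\gamma^*)$ & $\mathcal O(\varepsilon_n)$\\ \hline
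Proposition~\ref{prop:pilot} & deterministic, sparse & $\mathcal O(\gamma_0)$ & $\mathcal O(sb^2/\mu+\varepsilon_n)$\\ \hline
Proposition~\ref{prop:pilot} & deterministic, dense & $\mathcal O(\gamma_0)$ & $\mathcal O(\varepsilon_n)$\\ \hline
Remark~\ref{rem:random} & randomized, sparse & $\mathcal O(\gamma_0\,s\log p)$ & $\mathcal O(\varepsilon_n)$\\ \hline
\end{tabular}
\caption{Stability and worst-case expected excess risk for well-conditioned problems with $\bar b\le b$, in the parameter range of Corollary~\ref{cor:threshold}.}\label{tab}
\end{table}

\subsection{Paper organization}

Section~\ref{sec:related} reviews related work. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:upper} gives the matching algorithm. Section~\ref{sec:disc} compares the results with earlier ones, and Section~\ref{sec:concl} concludes. Full proofs are in the appendices.

\section{Related Work}\label{sec:related}

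\textbf{Stability and generalization.} Uniform stability was introduced in~\cite{BE}. Its high-probability consequences were sharpened in~\cite{FV,BKZ}, and it was shown to yield fast rates in~\cite{KZ}. Stable algorithms for convex problems in non-Euclidean geometry were developed in~\cite{AK,VMR}. Stability as a constraint in minimax estimation is studied in~\cite{CLB}, which gives a thresholding estimator of an $s$-sparse bounded mean with $\ell_2$-sensitivity $\mathcal O(\sqrt s/n)$.

\textbf{Sparse optimization.} Allowing more than $s$ coordinates is the usual way to handle large condition numbers~\cite{SSZ,JTK,LB}. Under a version of the Small-Set Expansion Hypothesis, polynomial-time algorithms need $k/s$ to grow almost linearly in the restricted condition number~\cite{LMW}. The penalty in our pilot estimator modifies the variational form of the $k$-support norm~\cite{AFS,MPS} and the associated quadratic envelope of the sparsity constraint~\cite{ACO}. The modification is the exponent $1+1/\log p$ familiar from mirror descent.

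\textbf{Topological obstructions.} Liu and Barber~\cite[Lemma 2]{LB} proved that no continuous thresholding operator has the relative concavity needed for their restricted optimality guarantee. This is the closest precursor of our lower bounds; it concerns one family of iterations and involves no sampling. The Borsuk--Ulam theorem is a classical tool for continuous nonlinear approximation~\cite{DHM}. Topological arguments have also been applied to replicability, by exploiting the continuity of an algorithm's output law in the data distribution~\cite{CMY,CCMY}. We use both ideas. Our entropy step is in the spirit of Friedgut's junta theorem~\cite{Fr}. Our tie-breaking step borrows from von Neumann's extraction of fair bits~\cite{vN} and from the isolation argument of Valiant and Vazirani~\cite{VV}.

\section{Limits on the Stability of Sparse Algorithms}\label{sec:lower}

\subsection{Preliminaries}

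We write $\|\cdot\|$ for the Euclidean norm, and $c,C$ for positive absolute constants that may change from line to line. Let $\tail_m(w)$ be the $\ell_1$-distance from $w$ to the $m$-sparse vectors, and let $\soft_\lambda(w)_i=\sign(w_i)(|w_i|-\lambda)_+$. Put
\[
\Lambda=\log p,\qquad \Lambda_k=\log(ep/k).
\]
An \emph{algorithm} is a measurable map $A:\mathcal X^n\to\R^p$. It is \emph{$k$-sparse} if all its outputs are. It may know the loss, use the order of the sample, and take unlimited time.

\begin{definition}[Uniform stability and sensitivity]
An algorithm $A$ has uniform stability $\gamma>0$ if $|\ell(A(S);\xi)-\ell(A(S');\xi)|\le\gamma$ for every $\xi$ and all samples $S,S'$ that differ in one entry. It has sensitivity $\beta$ if $\|A(S)-A(S')\|_1\le\beta$ for all such samples.
\end{definition}

We use the following assumptions, with $H,L\ge\mu>0$.

\begin{assumption}\label{as:loss}
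Each $\ell(\cdot;\xi)$ is convex and differentiable on $\R^p$, with $\|\nabla\ell(w;\xi)\|_\infty\le G$ and $\|\nabla\ell(w;\xi)-\nabla\ell(w';\xi)\|_\infty\le H\|w-w'\|_1$.
\end{assumption}

\begin{assumption}\label{as:curv}
$F$ is $\mu$-strongly convex on a known closed convex set $\mathcal W$ that contains $0$ and $\bar w$. Moreover, $F(w+v)\le F(w)+\ip{\nabla F(w)}{v}+\frac L2\|v\|^2$ for all $w\in\R^p$ and all $k$-sparse $v$.
\end{assumption}

\begin{assumption}\label{as:atom}
$\mathcal X$ is a subset of a Euclidean space, and two independent draws from $D$ coincide with probability at most $1/2$.
\end{assumption}

\begin{remark}
Under Assumption~\ref{as:loss}, sensitivity $\beta$ implies uniform stability $G\beta$. No curvature is required of $F_S$, so $p$ may far exceed $n$. The set $\mathcal W$ only specifies where $F$ is curved, and outputs need not lie in it. Assumption~\ref{as:atom} holds unless a single data point has probability above $1/2$.
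\end{remark}

\textbf{A perfectly conditioned example.} Let $\mathcal X=\{-G/2,G/2\}^p$ and
\begin{equation}\label{eq:hard}
\ell(w;\xi)=\sum_{j=1}^p h(w_j)-\ip{\xi}{w},\qquad h(t)=\max_{|a|\le G/2}\Big(at-\frac{a^2}{2\mu}\Big).
\end{equation}
Here $h\ge0$ is the Huber function, equal to $\mu t^2/2$ for $|t|\le G/(2\mu)$. Adding a constant would make the loss non-negative. For $\theta\in[-G/4,G/4]^p$, let $D_\theta$ be the product distribution on $\mathcal X$ with mean $\theta$. Its risk is $F_\theta(w)=\sum_jh(w_j)-\ip\theta w$. The vector $\bar w$ consists of the $s$ entries of $\theta/\mu$ of largest modulus, and $\bar b\le\|\theta\|_\infty$. For $p\ge2$, all three assumptions hold with $H=L=\mu$ and $\mathcal W=[-G/(2\mu),G/(2\mu)]^p$.

\subsection{A risk floor below the threshold}

\begin{theorem}\label{thm:lower}
Let $1\le s\le k\le p/16$, $n\ge k\Lambda_k^3$ and $0<b\le G/4$. Let $A$ be any $k$-sparse algorithm with uniform stability $\gamma$ for the loss~\eqref{eq:hard}. Then there is $\theta\in[-b,b]^p$ such that, under $D_\theta$,
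\[
\E F(A(S))-F(\bar w)\ \ge\ \frac{sb^2}{2\mu}-\frac{36\,b\gamma}{G}\sqrt{\frac{kn}{\log(ep/k)}} .
\]
In particular, the expected excess risk is at least $sb^2/(4\mu)$ whenever
$\gamma\le\frac{Gbs}{144\mu}\sqrt{\frac{\log(ep/k)}{kn}}$.
\end{theorem}

\begin{proof}[Proof in sketch]
An entropy inequality shows that coordinates which are rarely selected carry little total weight. Hence $M(\theta)=\E_\theta A(S)$ is close to a $(p/4)$-sparse vector for every $\theta$. The Borsuk--Ulam theorem then gives a $\theta$ with at least $s$ entries equal to $\pm b$ for which $M(\theta)$ and $M(-\theta)$ nearly coincide. For one of the two signs the algorithm gains almost nothing over the zero predictor, while $\bar w$ gains $sb^2/(2\mu)$. The full proof is in Appendix~\ref{app:lower}.
\end{proof}

\textbf{Implication for sparse logistic regression.} The barrier also holds for the logistic loss $\ell(w;x,y)=\log(1+\exp(-2y\ip wx))$ considered in~\cite{YL}.

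\begin{corollary}\label{cor:logistic}
Let $1\le s\le k\le p/16$, $n\ge54k$ and $\mathcal X=\{\pm1\}^p\times\{\pm1\}$. For every $k$-sparse algorithm with uniform stability $\gamma$ for the logistic loss, there is a distribution with $x$ uniform on $\{\pm1\}^p$ such that
\[
\E F(A(S))-\inf_{\|w\|_0\le s}F(w)\ \ge\ \frac{s}{128k}-2\gamma\sqrt n .
\]
\end{corollary}

\subsection{A stronger obstruction at high confidence}

The next result assumes only that the stability is below a constant independent of $n$.

\begin{theorem}\label{thm:confidence}
Let $1\le s\le k\le p/4$ and $n\ge1$. Let $A$ be any $k$-sparse algorithm with uniform stability $\gamma\le G^2s/(768\mu k)$ for the loss~\eqref{eq:hard}. Then there is $\theta\in[-G/4,G/4]^p$ such that, under $D_\theta$,
\[
\Prob\Big(F(A(S))-F(\bar w)\ge\frac{G^2s}{64\mu}\Big)\ \ge\ \frac12\,(16kn^2)^{-4k}.
\]
\end{theorem}

\begin{proof}[Proof in sketch]
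We generate samples for a grid of parameters from common random numbers, so that neighboring parameters give neighboring samples. Interpolating the outputs gives a continuous, nearly sparse map. The Borsuk--Ulam argument forces a failure at some grid point, and there are few grid points. The full proof is in Appendix~\ref{app:confidence}.
\end{proof}

\begin{remark}\label{rem:tails}
Suppose that an algorithm has excess risk $\tilde{\mathcal O}\big(\sqrt{(k\log p+\log(1/\delta))/n}\big)$ with probability $1-\delta$ for all $\delta$, which is the form of~\cite[Theorem 1]{YL}. This bound tends to zero at $\delta=\frac14(16kn^2)^{-4k}$. If it holds for all $D_\theta$, then the uniform stability of the algorithm exceeds $G^2s/(768\mu k)$ for all large $n$.
\end{remark}

\section{A Matching Algorithm with Fast Rates}\label{sec:upper}

In this section $p\ge16$, $4s\le k\le p$ and $m=\lfloor k/4\rfloor$. After discarding at most five points, we take $n$ to be a positive multiple of $6$. We split $S$ into three consecutive parts $S_1,S_2,S_3$ of equal size.

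\subsection{A stable pilot estimator}

With $q=1+1/\Lambda$ and $\Theta=\{\omega\in(0,1]^p:\sum_i\omega_i^q\le2s\}$, define
\[
\Phi(w)=\inf_{\omega\in\Theta}\sum_{i=1}^p\frac{w_i^2}{\omega_i},\qquad \Omega(w)=\Phi(w)-\|w\|^2 .
\]
The penalty $\Omega$ vanishes on $s$-sparse vectors, while $\Phi$ is strongly convex in the $\ell_1$-norm (Lemma~\ref{lem:penalty}). Let $T=\lceil\log n\rceil$, $\nu=\mu/1000$ and $\rho_t=\frac{\nu}{12}(T^{-1}+2^{t-T})$ for $0\le t\le T$. Starting from $u^{(0)}=0$, solve the strongly convex programs
\begin{equation}\label{eq:prox}
u^{(t)}=\argmin_{w\in\mathcal W}\Big\{F_{S_1}(w)+\rho_t\Omega(w)+\nu\|w-u^{(t-1)}\|^2\Big\},\qquad t=1,\dots,T .
\end{equation}
Set $u=u^{(T)}$, $\lambda=\tail_s(u)/m$ and $\tilde w=\soft_\lambda(u)$. Let $c_0=1/480000$ and $C_0=3/c_0$.

\begin{proposition}\label{prop:pilot}
Under Assumption~\ref{as:loss}, both $u$ and $\tilde w$ have sensitivity at most $C\gamma_0/G$, and $\tilde w$ is $2m$-sparse. Suppose also that Assumption~\ref{as:curv} holds and $k\ge C(L/\mu)s$. Then there is a random variable $\zeta\ge0$, with $\Prob(\zeta>C\varepsilon_n\log(e/\delta))\le\delta$ for all $\delta\in(0,1)$, such that
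\begin{align}
F(u)-F(\bar w)&\le\zeta-\frac{c_0\mu}{s}\|u-\bar w\|_1^2,\label{eq:dense}\\
F(\tilde w)-F(\bar w)&\le2\zeta+\frac{C_0s\bar b^2}{\mu}.\label{eq:pilot}
\end{align}
\end{proposition}

The proof is in Appendix~\ref{app:pilot}. By Theorem~\ref{thm:lower}, the last term of~\eqref{eq:pilot} cannot be removed at this level of stability.

\subsection{Fast rates at the threshold}

To remove that term we take one gradient step from $\tilde w$ on at most $2m$ coordinates. The step has a parameter $b\in[0,G]$, the amount of misspecification to be tolerated. The choice $b=G$ covers every distribution.

\emph{Scores.} Let $g=\nabla F_{S_2}(\tilde w)$, let $\tau$ be the $(m+1)$-th largest of the $|g_i|$, and let $\bar\tau=\min\{\tau,b\}$. Put $a_i=\min\{1,|g_i|/\bar\tau\}$, with $a_i=1$ if $\bar\tau=0$.

\emph{Tie-breaking.} Fix $c_1,\dots,c_p\in\{\pm1\}^d$ with $d=\mathcal O(\Lambda^4)$ and $|\ip{c_i}{c_j}|\le d/(256\Lambda)$ for $i\ne j$ (Lemma~\ref{lem:tools}). Split $S_3$ into pairs. For each pair record $+1$, $-1$ or $0$, according as its first point is lexicographically larger than, smaller than, or equal to its second. Sum these signs over $md$ disjoint blocks of length $N=\lfloor n/(6md)\rfloor$, and arrange the sums into vectors $X^{(1)},\dots,X^{(m)}\in\mathbb Z^d$. For $l\le m$ and $i\le p$, set
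\begin{equation}\label{eq:select}
z_i^{(l)}=8\sqrt\Lambda\,a_i+\frac{\ip{c_i}{X^{(l)}}}{\sqrt{dN}},\qquad
y_i^{(l)}=\min\Big\{1,\ 32\sqrt\Lambda\,\Big(z_i^{(l)}-\max_{j\ne i}z_j^{(l)}\Big)_+\Big\}.
\end{equation}
Each $y^{(l)}$ has at most one nonzero entry, which fades to zero near a tie.

\emph{Output.} With $\eta=2^{13}C_0s/(\mu m)$, return
\begin{equation}\label{eq:output}
\hat w=\tilde w-\eta v,\qquad v_i=\soft_\tau(g)_i+\sign(g_i)\,\bar\tau a_i\min\Big\{1,\sum_{l=1}^my_i^{(l)}\Big\}.
\end{equation}
This is a deterministic function of $S$. It is $k$-sparse because $\tilde w$ and $v$ are both $2m$-sparse.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{as:loss} holds, $k\ge C(L/\mu)s$ and $n\ge Ck\log^9p$. Then $\hat w$ has uniform stability
\begin{equation}\label{eq:stab}
\gamma\le C\,\frac{Gbs}{\mu}\sqrt{\frac{\log p}{kn}}+C\Big(1+\frac{Hs\log p}{\mu}\Big)\gamma_0 .
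\end{equation}
If in addition Assumptions~\ref{as:curv} and~\ref{as:atom} hold and $\bar b\le b$, then $\E F(\hat w)-F(\bar w)\le C\varepsilon_n$. In that case, for every $\delta\in(0,1)$, with probability at least $1-\delta-e^{-ck}$,
\[
F(\hat w)-F(\bar w)\le C\,\frac{G^2s\log(p)\log^2(n)\log(e/\delta)}{\mu n}.
\]
\end{theorem}

\begin{proof}[Proof in sketch]
By~\eqref{eq:dense}, the pilot can have a large excess risk only if its gradient is large. The selections~\eqref{eq:select} find a constant multiple of $m$ distinct coordinates with $|g_i|\ge\bar\tau/2$, and the resulting descent pays for that excess risk. A point of $S_3$ affects only one selection. That selection has weight at most $\eta b$ and changes by $\mathcal O(\sqrt{m\Lambda/n})$, which gives the first term of~\eqref{eq:stab}. The full proof is in Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}\label{rem:random}
If independent fair coins replace the signs read from $S_3$, the same proof gives the risk bounds without Assumption~\ref{as:atom}. The first term of~\eqref{eq:stab} then disappears, for every outcome of the coins. For deterministic algorithms, Theorem~\ref{thm:confidence} shows that the term $e^{-ck}$ cannot in general be made smaller than $e^{-Ck\log(kn)}$.
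\end{remark}

\begin{remark}
Given oracles for the loss and for $\mathcal W$, standard deterministic convex solvers compute $u$ to $\ell_1$-accuracy $Gs/(\mu n)$ in polynomial time. An error of this size changes only the constants in the sensitivity of $u$ and in~\eqref{eq:dense}, which are the only properties of $u$ used afterwards. The remaining steps are explicit.
\end{remark}

We can now state the threshold. For a given loss and set $\mathcal W$, consider the minimax expected excess risk of $k$-sparse algorithms with uniform stability $\gamma$, over distributions that satisfy Assumptions~\ref{as:curv} and~\ref{as:atom} and have $\bar b\le b$. Let $\mathcal R(\gamma,b)$ be its supremum over $\mathcal W$ and over losses that satisfy Assumption~\ref{as:loss}.

\begin{corollary}\label{cor:threshold}
Let $C(L/\mu)s\le k\le\sqrt p$, $0<b\le G/4$ and $n\ge Ck\big(\frac{GHs}{b\mu}\big)^2\log^9(p)\log^2(n)$. With $\gamma^*$ as in~\eqref{eq:gammastar},
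\[
\frac{sb^2}{4\mu}\le\mathcal R(\gamma,b)\le\frac{Csb^2}{\mu}\quad\text{if }C\gamma_0\le\gamma\le c\gamma^*,
\qquad\qquad
\mathcal R(\gamma,b)\le C\varepsilon_n\quad\text{if }\gamma\ge C\gamma^*.
\]
\end{corollary}

\section{Discussions}\label{sec:disc}

\subsection{Comparison with the risk bounds for IHT}

Our lower bounds do not contradict~\cite{YL}, where stability is applied only to estimators with a fixed support. They show that some such indirect argument was necessary. By Remark~\ref{rem:tails}, no deterministic modification of IHT can keep the tail bound of~\cite[Theorem 1]{YL} and also have vanishing uniform stability. By Theorem~\ref{thm:lower}, none can be uniformly consistent with stability $o(n^{-1/2})$. A risk bound that contains the algorithm's own uniform stability as an additive term therefore never gives a fast rate over this class of problems.

Theorem~\ref{thm:upper} needs neither the trajectory margin of~\cite[Theorem 2]{YL} nor the signal condition of~\cite[Theorem 3]{YL}. It concerns a different algorithm, however, and it assumes strong convexity of $F$ on $\mathcal W$ in place of restricted strong convexity of $F_S$.

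\subsection{Comparison with earlier results on sparsity and stability}

The no-free-lunch theorem of~\cite{XCM} assumes that the algorithm discards redundant features. Sparsity of the output alone does not imply its conclusion, as $\tilde w$ and $\hat w$ show. Theorems~\ref{thm:lower} and~\ref{thm:confidence} replace that assumption by statistical accuracy. Accuracy in expectation forces instability of order $n^{-1/2}$, and accuracy at very high confidence forces constant instability.

For exactly sparse means, \cite{CLB} finds a single transition, at stability of order $1/n$. Corollary~\ref{cor:threshold} shows that misspecification creates another transition at order $n^{-1/2}$. It does so already for the loss~\eqref{eq:hard}, which is a mean estimation problem.

\section{Conclusions}\label{sec:concl}

We have determined, up to absolute constants, the uniform stability that a deterministic sparse algorithm needs in order to compete with the best sparse predictor of a misspecified model. Below the threshold the excess risk is at least of order $sb^2/\mu$. Above it a fast rate is attainable in polynomial time.

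Several questions remain open. The matching algorithm uses the order of the sample, and we do not know whether a permutation-invariant algorithm attains the same threshold. Our upper bound does not cover $s\le k<C(L/\mu)s$, and it matches the lower bound only for the sample sizes in Corollary~\ref{cor:threshold}. Its constants are too large for practical use. Finally, for logistic regression we have proved the $n^{-1/2}$ barrier but not the factor $\sqrt{\log p}$.

\appendix

\section{Some auxiliary lemmas}

Besides the inequalities of Hoeffding, Chernoff and McDiarmid, we use the following published results.

\begin{lemma}[{\cite[Corollary 8]{BKZ}}]\label{lem:bkz}
Suppose that an algorithm on $n\ge2$ samples has uniform stability $\gamma$ for a loss with values in $[0,M]$. With probability at least $1-\delta$, the population and empirical risks of its output differ by at most $C\big(\gamma\log(n)\log(e/\delta)+M\sqrt{\log(e/\delta)/n}\big)$.
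\end{lemma}

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(i)] (Borsuk--Ulam.) An odd continuous map from the unit sphere of $\R^{r+1}$ to $\R^r$ has a zero.
\item[(ii)] (\cite[Chapter 4]{BLM}.) For a positive function $f$ of independent variables, let $\Ent f=\E[f\log f]-\E f\log\E f$. Then $\Ent f\le\sum_i\E\Ent_if$, where $\Ent_i$ is the entropy in the $i$-th variable alone. Also $\Ent f\ge\E[fV]$ whenever $\E e^V\le1$.
\item[(iii)] (Mean central limit theorem; see~\cite{Go}.) Let $X$ be a sum of $N$ independent copies of a centered variable $Y$ with variance $\sigma^2>0$. Then $X$ can be coupled with a standard normal $Z$ so that $\E|X-\sigma\sqrt NZ|\le C\,\E|Y|^3/\sigma^2$.
\item[(iv)] (Small-bias sets~\cite{AGHP}.) For $p\ge2$ and $\epsilon\in(0,1)$, one can construct in time polynomial in $p$ and $1/\epsilon$ vectors $c_1,\dots,c_p\in\{\pm1\}^d$ with $d\le C(\log(p)/\epsilon)^2$ and $|\ip{c_i}{c_j}|\le\epsilon d$ for $i\ne j$.
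\end{enumerate}
\end{lemma}

\section{Proofs of Main Results}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:logistic}}\label{app:lower}

\textbf{Two key lemmas.} The first says that the mean of a stable sparse output is nearly sparse.

\begin{lemma}\label{lem:mean}
Let $\mathcal X$ be finite, $k\le p/16$, $n\ge k\Lambda_k^3$ and $K=\lfloor p/4\rfloor$. If $A$ is $k$-sparse with sensitivity $\beta>0$, then for every $D$,
\[
\tail_K(\E A(S))\le6\beta\sqrt{kn/\Lambda_k}.
\]
\end{lemma}

\begin{proof}
Let $t_0=\beta\Lambda_k/2$ and
\[
\psi(t)=\beta\exp\big(\min\{|t|-t_0,0\}/\beta\big)+(|t|-t_0)_+ .
\]
Then $\psi$ is $1$-Lipschitz, $\log\psi$ is $(1/\beta)$-Lipschitz, $|t|\le t_0+\psi(t)$, and $p\,\psi(0)^2=\beta^2k/e\le n\beta^2$.

Put $f_j=\psi(A_j(S))$, and let $f_j^{(i)}$ be its value after $\xi_i$ is replaced by an independent copy. By Jensen's inequality, $\Ent_i(f_j^2)$ is at most the covariance of $f_j^2$ and $\log f_j^2$ in the variable $\xi_i$. Lemma~\ref{lem:tools}(ii) therefore gives
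\[
\Ent(f_j^2)\le\sum_{i=1}^n\E\Big[\big(f_j^2-(f_j^{(i)})^2\big)\log\big(f_j/f_j^{(i)}\big)\Big].
\]
The ratio $f_j/f_j^{(i)}$ lies in $[1/e,e]$. For $0<y\le x\le ey$ we have $(x^2-y^2)\log(x/y)\le(x-y)^2(x+y)/y\le4(x-y)^2$. Since $\sum_j(f_j-f_j^{(i)})^2\le\beta^2$, it follows that
\begin{equation}\label{eq:entropy}
\sum_{j=1}^p\Ent(f_j^2)\le4n\beta^2 .
\end{equation}

Let $E_j=\{A_j(S)\ne0\}$ and $J=\{j:\Prob(E_j)\le k/K\}$. As $\sum_j\Prob(E_j)\le k$, at most $K$ indices lie outside $J$. For $j\in J$, take $V=\log(K/(2k))$ on $E_j$ and $V=-\log2$ elsewhere. Then $\E e^V\le1$, so
\[
\Ent(f_j^2)\ge\log\Big(\frac K{2k}\Big)\,\E[f_j^2\mathbf 1_{E_j}]-\psi(0)^2 .
\]
Because $K\ge\max\{4k,p/5\}$, we have $\log(K/(2k))\ge\max\{\log2,\Lambda_k-\log(10e)\}\ge\Lambda_k/6$. Summing over $J$ and using~\eqref{eq:entropy} gives $\sum_{j\in J}\E[f_j^2\mathbf 1_{E_j}]\le30n\beta^2/\Lambda_k$. At most $k$ of the events $E_j$ occur together, so by Cauchy--Schwarz,
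\[
\sum_{j\in J}\E|A_j(S)|\le kt_0+\E\sum_{j\in J}f_j\mathbf 1_{E_j}\le\frac{\beta k\Lambda_k}2+\beta\sqrt{\frac{30kn}{\Lambda_k}}\le6\beta\sqrt{\frac{kn}{\Lambda_k}} .
\]
The last step uses $n\ge k\Lambda_k^3$.
\end{proof}

\begin{lemma}\label{lem:antipodal}
Let $K,s\ge1$ and $r\ge3K+s$. Let $M:[-b,b]^r\to\R^r$ be continuous with $\tail_K(M(\theta))\le\epsilon$ for all $\theta$. Then some $\theta$ has at least $s$ entries of modulus $b$ and satisfies $\ip{\theta}{M(\theta)}\le3b\epsilon$.
\end{lemma}

\begin{proof}
For a unit vector $v\in\R^{3K+1}$, let $P_v$ be the polynomial with coefficient vector $v$. It has at most $3K$ roots. Hence the $s$-th largest of $|P_v(1)|,\dots,|P_v(r)|$, which we call $t(v)$, is positive. Let $\theta(v)_j$ be $bP_v(j)/t(v)$ clipped to $[-b,b]$. The map $v\mapsto\theta(v)$ is odd and continuous, and each $\theta(v)$ has at least $s$ entries of modulus $b$.

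The vector $\Delta(v)=M(\theta(v))-M(-\theta(v))$ is odd and continuous in $v$, and $\tail_{2K}(\Delta(v))\le2\epsilon$. Thus $\soft_{2\epsilon/K}(\Delta(v))$ is $3K$-sparse. Let $B$ be a $3K\times r$ Vandermonde matrix with distinct nodes, so that any $3K$ of its columns are independent. By Lemma~\ref{lem:tools}(i), $B\soft_{2\epsilon/K}(\Delta(v))=0$ for some $v$. For this $v$ we get $\|\Delta(v)\|_\infty\le2\epsilon/K$, and hence $\|\Delta(v)\|_1\le4\epsilon+2\epsilon$. With $\theta=\theta(v)$,
\[
\ip\theta{M(\theta)}+\ip{-\theta}{M(-\theta)}=\ip{\theta}{\Delta(v)}\le6b\epsilon .
\]
One of $\theta$ and $-\theta$ therefore has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $\ell(w;-\xi)-\ell(w;\xi)=2\ip\xi w$ for all $\xi\in\{\pm G/2\}^p$. So uniform stability $\gamma$ implies sensitivity $\beta=2\gamma/G$. The map $M(\theta)=\E_{S\sim D_\theta^n}A(S)$ is polynomial in $\theta$. Apply Lemmas~\ref{lem:mean} and~\ref{lem:antipodal} with $r=p$ and $K=\lfloor p/4\rfloor\ge s$. They give $\theta\in[-b,b]^p$, with at least $s$ entries of modulus $b$, such that
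\begin{equation}\label{eq:corr}
\E\ip\theta{A(S)}\le18\,b\beta\sqrt{kn/\Lambda_k}.
\end{equation}
For this $\theta$ we have $F_\theta(\bar w)=-sb^2/(2\mu)$, while $F_\theta(w)\ge-\ip\theta w$ for all $w$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logistic}]
The loss equals $\log(2\cosh\ip wx)-y\ip wx$. Comparing $y=1$ with $y=-1$ shows that $A$ has sensitivity $\gamma$. Let $b=1/(8\sqrt k)$ and let $\theta\in[-b,b]^{16k}$, padded with zeros, so that $\|\theta\|\le1/2$. Take $x$ uniform, and define the label through the Riesz product
\[
\E[y\mid x]=\tfrac12\operatorname{Im}\prod_j\big(1+2\sqrt{-1}\,\theta_jx_j\big).
\]
The right side has modulus at most $\frac12e^{2\|\theta\|^2}<1$. This defines a continuous family of distributions with $\E[yx]=\theta$. Since $0\le\log\cosh t\le t^2/2$,
\[
-\ip\theta w\le F(w)-\log2\le\tfrac12\|w\|^2-\ip\theta w .
\]
Apply the two lemmas to the first $16k$ coordinates of $A$. This is allowed because $\log^3(16e)<54$. We obtain $\theta$ with $s$ entries of modulus $b$ for which, as in~\eqref{eq:corr}, $\E\ip\theta{A(S)}\le18b\gamma\sqrt{kn/\log(16e)}\le2\gamma\sqrt n$. The restriction of $\theta$ to those $s$ entries has risk at most $\log2-sb^2/2=\log 2-s/(128k)$.
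\end{proof}

\subsection{Proof of Theorem~\ref{thm:confidence}}\label{app:confidence}

Let $b=G/4$, $\beta=2\gamma/G$, $r=4k$ and $Q=16kn^2$. Consider the grid of parameters with $\theta_j=\frac G2(2l_j/Q-1)$, where $l_j\in\{Q/4,\dots,3Q/4\}$ for $j\le r$ and $l_j=Q/2$ for $j>r$. We regard it as a grid in $[-b,b]^r$. It has at most $Q^r$ points.

Let $U_{ij}$, for $i\le n$ and $j\le p$, be independent and uniform on $\{1,\dots,Q\}$. Define $S(\theta)$ by setting the $j$-th entry of $\xi_i$ to $G/2$ if $U_{ij}\le l_j$, and to $-G/2$ otherwise. Then $S(\theta)\sim D_\theta^n$. With probability at least $1-rn^2/(2Q)\ge1/2$, the values $U_{1j},\dots,U_{nj}$ are distinct for every $j\le r$. Fix such an array $U$.

The samples at two corners of a grid cell differ in at most $r$ points. Let $M$ be the multilinear interpolation of the first $r$ coordinates of $A(S(\theta))$. It is continuous and satisfies $\tail_k(M(\theta))\le r\beta$ everywhere. Lemma~\ref{lem:antipodal} with $K=k$ gives $\theta^*$, with $s$ entries of modulus $b$, such that
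\[
\ip{\theta^*}{M(\theta^*)}\le12kb\beta=6k\gamma\le sb^2/(8\mu).
\]
Hence some corner $\theta$ with positive interpolation weight at $\theta^*$ satisfies $\ip{\theta^*}{A(S(\theta))}\le sb^2/(8\mu)$. This corner agrees with $\theta^*$ on the entries of modulus $b$, and $\|\theta-\theta^*\|^2\le r(4b/Q)^2\le b^2/4$. The definition of $h$ gives
\[
F_\theta(w)\ge-\ip{\theta^*}w-\|\theta-\theta^*\|^2/(2\mu)\qquad\text{for all }w.
\]
So the excess risk of $A(S(\theta))$ under $D_\theta$ is at least $\frac{sb^2}{\mu}(\frac12-\frac18-\frac18)=G^2s/(64\mu)$.

We have shown that, with probability at least $1/2$, this failure occurs at some grid point. By the union bound, some fixed grid point has failure probability at least $\frac12Q^{-r}$. \qed

\subsection{Proof of Proposition~\ref{prop:pilot}}\label{app:pilot}

\begin{lemma}\label{lem:penalty}
The function $\Phi$ is $\alpha$-strongly convex with respect to $\|\cdot\|_1$, where $\alpha=1/(14s\Lambda)$. Moreover,
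\begin{equation}\label{eq:tails}
\frac{\tail_{8s}(w)^2}{11s}\le\Omega(w)\le\frac{\tail_s(w)^2}{s},
\qquad
\|w-\bar w\|_1^2\le20s\big(\Omega(w)+\|w-\bar w\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
By H\"older's inequality, $\sum_i\omega_i\le(2s)^{1/q}p^{1-1/q}\le2es$ on $\Theta$. The function $\Phi$ is finite, and it is convex as a partial minimum of a jointly convex function. It is therefore continuous, and it suffices to check strong convexity at midpoints.

Take $w,w'\in\R^p$ and $\omega,\omega'\in\Theta$. The vector with entries $\bar\omega_i=((\omega_i^q+\omega_i'^q)/2)^{1/q}$ lies in $\Theta$. In one coordinate write $w_i=x+y$, $w_i'=x-y$, $\omega_i=M_i(1+t)$ and $\omega_i'=M_i(1-t)$, with $|t|<1$. Since $1<q\le2$, the even terms of the binomial series are non-negative, and
\[
\tfrac12\big((1+t)^q+(1-t)^q\big)\ge1+\frac{qt^2}{2\Lambda}\ge\Big(1+\frac{t^2}\Lambda\Big)^{q/2}.
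\]
Thus $1/\bar\omega_i\le(1+t^2/\Lambda)^{-1/2}/M_i\le(1-t^2/(4\Lambda))/M_i$. Consequently,
\[
\frac12\Big(\frac{w_i^2}{\omega_i}+\frac{w_i'^2}{\omega_i'}\Big)-\frac{x^2}{\bar\omega_i}
\ge\frac1{M_i}\Big(\frac{(y-xt)^2}{1-t^2}+\frac{(xt)^2}{4\Lambda}\Big)\ge\frac{y^2}{5\Lambda M_i}.
\]
Sum over $i$, apply Cauchy--Schwarz with $\sum_iM_i\le2es$, and take the infimum over $\omega,\omega'$. This gives
\[
\frac{\Phi(w)+\Phi(w')}2-\Phi\Big(\frac{w+w'}2\Big)\ge\frac{\|w-w'\|_1^2}{40es\Lambda}\ge\frac\alpha8\|w-w'\|_1^2 .
\]

Next, $\Omega(w)=\inf_\Theta\sum_iw_i^2(1/\omega_i-1)$. At most $8s$ weights exceed $1/2$, and the others satisfy $1/\omega_i-1\ge1/(2\omega_i)$. Cauchy--Schwarz gives $\Omega(w)\ge\tail_{8s}(w)^2/(4es)$, which implies the stated lower bound.

For the upper bound, note that the infimum is unchanged if $\omega_i=0$ is allowed where $w_i=0$. Take $\omega_i=1$ on the $s$ entries of largest modulus, and $\omega_i=\min\{1,s|w_i|/\tail_s(w)\}$ on the other nonzero entries. Each of the latter contributes at most $|w_i|\tail_s(w)/s$.

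Finally, $\|w-\bar w\|_1\le\tail_{8s}(w)+3\sqrt s\,\|w-\bar w\|$. The last claim follows by Cauchy--Schwarz.
\end{proof}

We will use the following properties of the weights:
\[
\rho_t\le\nu/6,\qquad\rho_t\le2\rho_{t-1},\qquad\sum_{t=1}^T\rho_t\le\nu/4,\qquad\rho_t\ge\frac\nu{12}\max\{T^{-1},2^{t-T}\}.
\]

\begin{lemma}\label{lem:sens}
Under Assumption~\ref{as:loss}, $u^{(t)}$ has sensitivity at most $C\,2^{(T-t)/2}\gamma_0/G$.
\end{lemma}

\begin{proof}
Let $d_t$ be the difference between the $t$-th iterates for two neighboring samples. The objective in~\eqref{eq:prox} equals $F_{S_1}(w)+\rho_t\Phi(w)+(\nu-\rho_t)\|w\|^2-2\nu\ip w{u^{(t-1)}}$ up to a constant. At a point $w\in\mathcal W$ it therefore exceeds its minimum by at least $\frac{\rho_t\alpha}2\|w-u^{(t)}\|_1^2+(\nu-\rho_t)\|w-u^{(t)}\|^2$. Evaluate each of the two objectives at the minimizer of the other, and add. The difference of the two empirical risks is $(6G/n)$-Lipschitz in $\ell_1$, so
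\[
\rho_t\alpha\|d_t\|_1^2+2(\nu-\rho_t)\|d_t\|^2\le\frac{6G}n\|d_t\|_1+2\nu\ip{d_t}{d_{t-1}} .
\]
Young's inequality and $\rho_t\ge\nu/(12T)$ give
\[
\frac{\rho_t\alpha}2\|d_t\|_1^2+(\nu-2\rho_t)\|d_t\|^2\le\nu\|d_{t-1}\|^2+E,\qquad E:=\frac{216\,G^2T}{n^2\nu\alpha}.
\]
We have $d_0=0$ and $\prod_{t=1}^T(1-2\rho_t/\nu)\ge1/2$. Iterating gives $\nu\|d_t\|^2\le2tE$. Substituting this back gives $\|d_t\|_1^2\le4TE/(\rho_t\alpha)$. The claim follows from $\rho_t\ge\nu2^{t-T}/12$.
\end{proof}

Define $Z(w)=(F-F_{S_1})(w)-(F-F_{S_1})(\bar w)$. The next lemma localizes Lemma~\ref{lem:bkz}, in the spirit of~\cite{KZ}.

\begin{lemma}\label{lem:local}
Let $w=w(S_1)$ have sensitivity $\beta$, and let $\iota=\log(e/\delta)$. Under Assumption~\ref{as:loss}, with probability at least $1-\delta$,
\[
|Z(w)|\le CG\big(\beta\iota\log n+\|w-\bar w\|_1\sqrt{\iota/n}\big).
\]
\end{lemma}

\begin{proof}
Let $B=\E\|w-\bar w\|_1+\beta\sqrt{n\iota}$. By McDiarmid's inequality, with probability at least $1-\delta/2$,
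\[
\|w-\bar w\|_1\le B\le\|w-\bar w\|_1+2\beta\sqrt{n\iota}.
\]
Clip the loss $\ell(\cdot;\xi)-\ell(\bar w;\xi)$ to $[-GB,GB]$ and add $GB$. The algorithm has uniform stability $G\beta$ for this loss, so Lemma~\ref{lem:bkz} applies with confidence $1-\delta/2$ and $M=2GB$. On the event above, the clipping is inactive at $w$ for every $\xi$. Inserting the upper bound on $B$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pilot}]
\emph{Sparsity and sensitivity.} Outside the $s$ largest entries of $u$, at most $m$ entries exceed $\lambda$ in modulus. So $\tilde w$ is $2m$-sparse. The level $\lambda$ is a $(1/m)$-Lipschitz function of $u$ in $\ell_1$. If $u,u'$ have levels $\lambda\le\lambda'$, then
\[
\|\soft_\lambda(u)-\soft_{\lambda'}(u')\|_1\le2m(\lambda'-\lambda)+\|u-u'\|_1\le3\|u-u'\|_1 .
\]
Together with Lemma~\ref{lem:sens}, this proves the sensitivity bounds.

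\emph{Proof of~\eqref{eq:dense}.} Let $\chi=1/160$, and define
\[
\Delta_t=u^{(t)}-\bar w,\qquad Q_t=\Omega(u^{(t)})+\|\Delta_t\|^2,\qquad V_t=F(u^{(t)})-F(\bar w)+\frac{\rho_t}2Q_t .
\]
We compare $u^{(t)}$ with $w_t=\bar w+\chi\Delta_{t-1}\in\mathcal W$ in~\eqref{eq:prox}. Strong convexity and~\eqref{eq:tails} give
\begin{align*}
F(w_t)-F(\bar w)&\le\chi\big(F(u^{(t-1)})-F(\bar w)\big)-\tfrac12\chi(1-\chi)\mu\|\Delta_{t-1}\|^2,\\
\rho_t\Omega(w_t)&\le\rho_t\chi^2\|\Delta_{t-1}\|_1^2/s\le40\chi^2\rho_{t-1}Q_{t-1}=\tfrac14\chi\rho_{t-1}Q_{t-1}.
\end{align*}
Also $\|w_t-u^{(t-1)}\|\le\|\Delta_{t-1}\|$ and $\|u^{(t)}-u^{(t-1)}\|^2\ge\frac12\|\Delta_t\|^2-\|\Delta_{t-1}\|^2$. Since $2\nu\le\frac12\chi(1-\chi)\mu$ and $\rho_t\le\nu/2$, the optimality of $u^{(t)}$ yields
\begin{equation}\label{eq:recursion}
V_t\le\chi V_{t-1}+\Big(Z(u^{(t)})-\frac{\rho_t}2Q_t\Big)+\Big(-Z(w_t)-\frac{\chi\rho_{t-1}}4Q_{t-1}\Big).
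\end{equation}

Put $j=T-t$. Apply Lemma~\ref{lem:local} to $u^{(t)}$ and to $w_t$, each with failure probability $2^{-j-2}\delta$. These probabilities sum to at most $\delta$ over all $t$, and the corresponding logarithms are $\iota_j\le C(j+1)\log(e/\delta)$. By Lemma~\ref{lem:sens}, both points have sensitivity at most $C2^{j/2}\gamma_0/G$. By~\eqref{eq:tails}, $\|u^{(t)}-\bar w\|_1^2\le20sQ_t$ and $\|w_t-\bar w\|_1^2\le20s\chi^2Q_{t-1}$. Young's inequality now bounds each bracket in~\eqref{eq:recursion} by
\[
C2^{j/2}\gamma_0\iota_j\log n+\frac{CG^2s\iota_j}{\rho_tn}\le C2^j(j+1)\,\varepsilon_n\log(e/\delta).
\]
Strong convexity gives $V_0\le G\sqrt s\|\bar w\|-\frac\mu4\|\bar w\|^2\le G^2s/\mu$. Since $\chi^T\le1/n$ and $\sum_j(2\chi)^j(j+1)<\infty$, iterating~\eqref{eq:recursion} gives $V_T\le C\varepsilon_n\log(e/\delta)$. Set $\zeta=(V_T)_+$. Then~\eqref{eq:dense} follows from $\frac{\rho_T}2Q_T\ge\frac{\nu}{480s}\|\Delta_T\|_1^2$.

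\emph{Proof of~\eqref{eq:pilot}.} Let $R=\|u-\bar w\|_1$ and $r=u-\tilde w$. Then
\begin{equation}\label{eq:residual}
\|r\|_\infty\le\lambda,\qquad\|r\|_1\le s\lambda+\tail_s(u)\le2m\lambda,\qquad m\lambda\le R .
\end{equation}
The function $f(w)=F(w)-F(\bar w)-\ip{\nabla F(\bar w)}{w-\bar w}$ is convex and non-negative. For a $2m$-sparse vector $v$, restricted smoothness gives $f(u+v)\le f(u+v)+f(u-v)\le2f(u)+L\|v\|^2$. By~\eqref{eq:residual}, $-r$ is a convex combination of $2m$-sparse vectors with entries in $[-\lambda,\lambda]$. Hence $f(\tilde w)\le2f(u)+2Lm\lambda^2$, and
\begin{align*}
F(\tilde w)-F(\bar w)&\le2\big(F(u)-F(\bar w)\big)-\ip{\nabla F(\bar w)}{u-\bar w+r}+2Lm\lambda^2\\
&\le2\zeta-\frac{2c_0\mu}sR^2+3\bar bR+\frac{2L}mR^2 .
\end{align*}
The condition on $k$ ensures $2L/m\le c_0\mu/s$. Maximizing over $R$ gives~\eqref{eq:pilot}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:threshold}}\label{app:upper}

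We first show that a selection has a constant chance of isolating a new useful coordinate. The condition $n\ge Ck\Lambda^9$ ensures that $N\ge Cd\Lambda$.

\begin{lemma}\label{lem:isolate}
Suppose that Assumption~\ref{as:atom} holds and $N\ge Cd\Lambda$. Fix $a\in[0,1]^p$ with at least $m$ entries equal to $1$, and a set $I$ of at most $m/4$ indices. For each $l$, with probability at least $1/256$, there is $i\notin I$ with $a_i\ge1/2$ and $y^{(l)}_i=1$.
\end{lemma}

\begin{proof}
Let $B=16\sqrt\Lambda$ and $\epsilon=1/B$. The recorded signs are independent and symmetric. Their variance and third absolute moment both equal some $\sigma^2\in[1/2,1]$. By Lemma~\ref{lem:tools}(iii), we can couple $X^{(l)}$ with a standard Gaussian vector $\Gamma\in\R^d$ so that $\E\|X^{(l)}-\sigma\sqrt N\Gamma\|_1\le Cd$. The variables $Z_i=\ip{c_i}\Gamma/\sqrt d$ are standard normal, with correlations of modulus at most $B^{-2}$. By Markov's inequality, with probability at least $1-1/256$,
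\begin{equation}\label{eq:coupling}
\max_i\big|z_i^{(l)}-8\sqrt\Lambda\,a_i-\sigma Z_i\big|\le\frac{\|X^{(l)}-\sigma\sqrt N\Gamma\|_1}{\sqrt{dN}}\le\frac\epsilon{10}.
\end{equation}

Let $\Psi(t)=\Prob(Z_1>t)$. For $t\ge0$ we have $\Psi(t)\le\frac12e^{-t^2/2}$ and $t\le-(\log\Psi)'(t)\le t+1$. Choose a level $z^*$ so that the numbers
\[
t_i=(z^*-8\sqrt\Lambda\,a_i)/\sigma,\qquad\pi_i=\Psi(t_i)
\]
satisfy $\sum_i\pi_i=1/8$. Every $t_i$ is at least $1$. The smallest is at most $\sqrt{2\log(4p)}\le\sqrt{3\Lambda}$. Therefore $t_i\le(\sqrt3+8\sqrt2)\sqrt\Lambda\le B-2$ for all $i$. Consider the disjoint events
\[
A_i=\{t_i+\epsilon<Z_i\le t_i+\epsilon+1\}\cap\{Z_j\le t_j\text{ for all }j\ne i\}.
\]
The first condition has probability at least $(1-e^{-3/2})\Psi(t_i+\epsilon)\ge(1-e^{-3/2})\pi_i/e\ge\pi_i/4$. Given such a value of $Z_i$, each other $Z_j$ is Gaussian with mean at most $\epsilon$ and variance at most $1$. It exceeds $t_j$ with probability at most $\Psi(t_j-\epsilon)\le e\pi_j$. Since $e/8<1/2$, the union bound gives $\Prob(A_i)\ge\pi_i/8$.

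At least $m$ indices share the largest value of $\pi_i$. So $\pi_i\le1/(8m)$ for all $i$, and $\sum_{i\in I}\pi_i\le1/32$. If $a_i<1/2$, then $t_i\ge4\sqrt\Lambda$, so these indices have total weight at most $p^{-7}\le1/32$. The remaining indices have total weight at least $1/16$. One of their events $A_i$ therefore occurs with probability at least $1/128$.

If that event and~\eqref{eq:coupling} both hold, then $z_i^{(l)}$ exceeds every other $z^{(l)}_j$ by at least $\sigma\epsilon-\epsilon/5\ge\epsilon/2=1/(32\sqrt\Lambda)$. Hence $y_i^{(l)}=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Stability.} Each vector $y^{(l)}$ has at most one nonzero entry, so two instances of~\eqref{eq:select} satisfy
\begin{equation}\label{eq:ylip}
\|y-y'\|_1\le128\sqrt\Lambda\,\|z-z'\|_\infty .
\end{equation}
Changing a point of $S_3$ changes one entry of one $X^{(l)}$ by at most $2$. Since $dN\ge n/(12m)$ and $\bar\tau\le b$, the output moves in $\ell_1$ by at most
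\[
\eta b\,\frac{256\sqrt\Lambda}{\sqrt{dN}}\le\frac{Cbs}\mu\sqrt{\frac\Lambda{kn}} .
\]

Now fix $S_3$ and replace $g$ by $g'$, with $\|g-g'\|_\infty\le\epsilon$. Then $\tau$ and $\bar\tau$ change by at most $\epsilon$. The $m$-sparse vector $\soft_\tau(g)$ changes by at most $4m\epsilon$ in $\ell_1$. The number $\sign(g_i)\bar\tau a_i$, which is $g_i$ clipped to $[-\bar\tau,\bar\tau]$, changes by at most $2\epsilon$. It follows that $\bar\tau'|a_i-a_i'|\le3\epsilon$. By~\eqref{eq:ylip}, the second summand of $v$ in~\eqref{eq:output} changes in $\ell_1$ by at most
\[
2m\epsilon+\bar\tau'\sum_{l=1}^m\|y^{(l)}-y'^{(l)}\|_1\le Cm\Lambda\epsilon .
\]
Thus $\eta v$ changes by at most $Cs\Lambda\epsilon/\mu$. A change in $S_2$ gives $\epsilon\le6G/n$. A change in $S_1$ moves $\tilde w$ by at most $C\gamma_0/G$ in $\ell_1$, and gives $\epsilon\le CH\gamma_0/G$. Multiplying these sensitivities by $G$ proves~\eqref{eq:stab}.

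\emph{The excess risk of the pilot.} Let $\varrho=\|g-\nabla F(\tilde w)\|_\infty$ and $v^\circ=\soft_\tau(g)$. Then $|\nabla_iF(\tilde w)|\le|v_i^\circ|+\tau+\varrho$. Convexity and~\eqref{eq:residual} give
\[
F(\tilde w)-F(u)\le-\ip{\nabla F(\tilde w)}r\le\lambda\sqrt m\,\|v^\circ\|+2m\lambda(\tau+\varrho)\le\frac{3R}{\sqrt m}\sqrt{\|v^\circ\|^2+m\tau^2+m\varrho^2}.
\]
Add~\eqref{eq:dense} and maximize over $R$. When $\tau\le b$, so that $\bar\tau=\tau$, this gives
\begin{equation}\label{eq:domination}
F(\tilde w)-F(\bar w)\le2\zeta+\frac{C_0s}{\mu m}\big(\|v^\circ\|^2+m\bar\tau^2+m\varrho^2\big).
\end{equation}
When $\tau>b$ we have $\bar\tau=b\ge\bar b$, and~\eqref{eq:domination} follows from~\eqref{eq:pilot}. So it holds in both cases.

\emph{The gain of the last step.} Each $v_i$ lies between $0$ and $g_i$, so $\|v\|^2\le\ip gv$. The condition on $k$ gives $\eta L\le1/2$. Since $v$ is $2m$-sparse,
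\begin{equation}\label{eq:descent}
F(\hat w)-F(\tilde w)\le-\eta\ip gv+\eta\varrho\sqrt{2m}\,\|v\|+\frac\eta4\|v\|^2\le-\frac\eta2\ip gv+2\eta m\varrho^2 .
\end{equation}
Condition on $S_1$ and $S_2$. At least $m$ of the scores $a_i$ equal $1$, and the $m$ selections are independent. Reveal them in order, and collect the indices $i$ with $a_i\ge1/2$ and $y_i^{(l)}=1$. As long as at most $m/4$ indices have been collected, each selection adds a new one with conditional probability at least $1/256$, by Lemma~\ref{lem:isolate}. Let $\mathcal E$ be the event that at least $m/512$ indices are collected. Chernoff's bound gives
\[
\Prob(\mathcal E\mid S_1,S_2)\ge1-e^{-m/2048}\ge1/2,
\]
where the last step uses $k\ge C$. All summands of $\ip gv$ are non-negative, and each collected index contributes at least $\bar\tau^2/4$ through the second summand of $v$. Therefore
\[
\ip gv\ge\|v^\circ\|^2+\mathbf 1_{\mathcal E}\,m\bar\tau^2/2048 .
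\]

\emph{Conclusion.} Insert this bound and the value of $\eta$ into~\eqref{eq:descent}, and add~\eqref{eq:domination}:
\[
F(\hat w)-F(\bar w)\le2\zeta+\frac{Cs\varrho^2}\mu+\frac{C_0s\bar\tau^2}\mu\,(1-2\cdot\mathbf 1_{\mathcal E}).
\]
The last term is non-positive on $\mathcal E$, and its conditional expectation given $S_1,S_2$ is non-positive. Since $S_2$ is independent of $\tilde w$, Hoeffding's inequality gives $\varrho^2\le6G^2\log(2p/\delta)/n$ with probability at least $1-\delta$. Together with the tail bound for $\zeta$, and after rescaling $\delta$, this proves the high-probability claim. Integrating the two tail bounds proves the claim in expectation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Since $16\le k\le\sqrt p$, we have $k\le p/16$ and $\Lambda/2\le\Lambda_k\le\Lambda$. The distributions in Theorem~\ref{thm:lower} satisfy all three assumptions and have $\bar b\le b$. That theorem therefore gives the lower bound for $\gamma\le c\gamma^*$.

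The condition on $n$ implies $\varepsilon_n\le sb^2/\mu$. So $\tilde w$ gives the first upper bound, by Proposition~\ref{prop:pilot}. The same condition implies $(1+Hs\Lambda/\mu)\gamma_0\le\gamma^*$. So $\hat w$ has uniform stability $C\gamma^*$, and Theorem~\ref{thm:upper} gives the second upper bound.
\end{proof}

\end{document}
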